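\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mindis}{\textsf{min-disagree}}
\newcommand{\dis}{\mathsf{disagree}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\polylog}{polylog}

\begin{document}

\title{Two-Pass Lower Bounds for Correlation Clustering\\ on General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In correlation clustering, the edges of an $n$-node graph are labeled positive or negative, and we want a node-partition that disagrees with few labels. If every pair is labeled, one pass over the edges and $O(n\polylog n)$ space give a constant-factor approximation. For general graphs, Ahn, Cormode, Guha, McGregor and Wirth obtained a logarithmic factor by storing all negative edges. Their quadratic space lower bound applies only to a single pass, and their multipass bound is only linear.

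We limit what a second pass can achieve. A randomized algorithm that makes two passes over an insertion-only stream, uses $O(n\polylog n)$ space, and outputs a clustering must have approximation factor $\Omega((\log n/\log\log n)^{1/4})$. This holds with unbounded running time, for weights in $\{-1,0,1\}$, and even if the positive edges form a graph of treewidth two. Since standard techniques give a polylogarithmic factor, the best factor in this model is $(\log n)^{\Theta(1)}$. We also show that, when the positive edges are unrestricted, outputting an $\alpha$-approximate clustering in two passes requires $n^{1+2^{-O(\alpha)}}$ bits for every constant $\alpha$. Both lower bounds extend to minimum multicut with streamed terminal pairs.
\end{abstract}

\section{Introduction}

An instance of correlation clustering \cite{BBC} is a graph $G$ on $n$ nodes whose edges are split into a positive set $E^+$ and a negative set $E^-$. A node-partition $\C$ \emph{joins} a pair if both nodes lie in one cluster, and \emph{separates} it otherwise. Its cost is
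\[
\dis(G,\C)=\sum_{e\in E^+\text{ separated}}|w_e|\;+\sum_{e\in E^-\text{ joined}}|w_e| ,
\]
and $\mindis(G)$ is the least cost of a partition. In our hard instances every edge has weight $\pm1$, and a pair that is not an edge has weight $0$. We write $G^+$ for the graph of positive edges.

Offline, the problem is closely tied to minimum multicut and has a polynomial-time $O(\log n)$-approximation by LP rounding \cite{CGW,DEFI}. If $G^+$ is planar, rounding the same LP with the decomposition of \cite{KPR} gives a constant factor.

\paragraph{Correlation Clustering in Small Space.}
Ahn, Cormode, Guha, McGregor and Wirth \cite{ACGMW} studied the problem in the \emph{semi-streaming} model, which allows $\tilde O(n)=O(n\polylog n)$ bits. For complete graphs with weights $\pm1$ they gave a $3$-approximation in $O(\log\log n)$ passes. One pass is now known to suffice for a constant factor \cite{AW} and for $3+\epsilon$ \cite{CKLPU,CM}. It even suffices to match any offline algorithm up to a factor $1+\epsilon$, if space for post-processing is not counted \cite{AKP}.

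General graphs are less well understood. The one-pass algorithm of \cite[Section 3.4]{ACGMW} has factor $O(\log|E^-|)$ and uses $\tilde O(n+|E^-|)$ space. Dong, Jiang, Li and Peng \cite{DJLP} remove the term $|E^-|$ when good predictions of the solution are supplied. In the other direction, \cite[Section 6]{ACGMW} shows that testing whether $\mindis(G)=0$ takes $\Omega(n^2)$ bits in one pass and $\Omega(n/p)$ bits in $p$ passes. This test cannot rule out any two-pass semi-streaming algorithm, because one pass finds the components of $G^+$ and the next checks for a negative edge inside one of them. Later lower bounds concern cost estimation in sublinear space \cite{ASW,LVZ}, or query and sample complexity \cite{GHP,SAS}. Multicut on a star is vertex cover \cite{GVY97}, but that reduction cannot give a factor above $2$, which a greedy matching attains.

These results leave room for a two-pass semi-streaming algorithm with a constant factor, at least in exponential time or for planar $G^+$. We show that there is none. We know of no earlier super-constant lower bound on the factor of randomized semi-streaming algorithms for this problem that make more than one pass over an insertion-only stream.

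\paragraph{Computational Model.}
The input is a simple graph on a known node set. Each edge appears once in the stream with its sign, nothing is deleted, and both passes see the same order. An algorithm with space $s$ keeps $s$ bits between consecutive edges. It has unbounded time and free access to a random string. It is an \emph{$\alpha$-approximation} if, on each input, with probability at least $2/3$, the partition $\C$ that it outputs at the end satisfies $\dis(G,\C)\le\alpha\cdot\mindis(G)$. Lower bounds in this model also apply to dynamic streams. We write $\log$ for $\log_2$, and we have not optimized constants.

\subsection{Our Results}

Table~\ref{tab} places our bounds next to those of \cite{ACGMW}.

\begin{table}[t]
\caption{Bounds for \mindis. Rows marked $*$ concern estimating the optimum value. The other rows concern outputting a clustering.}
\label{tab}
\centering\small
\begin{tabular}{|c|c|c|c|c|}
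\hline
Source & Weights & Passes & Space & Factor\\
\hline
\cite{ACGMW} & polynomial & 1 & $\tilde O(n+|E^-|)$ & $O(\log|E^-|)$\\
\cite{ACGMW}$^*$ & $\{-1,0,1\}$ & 1 & $\Omega(n^2)$ & any\\
\cite{ACGMW}$^*$ & $\{-1,1\}$ & $p$ & $\Omega(n/p)$ & any\\
\hline
Theorem~\ref{thm:main} & $\{-1,0,1\}$, planar $G^+$ & 2 & $\ge n^{1+c/(\alpha^3\log\log n)}$ & $\alpha\le c\,(\log n/\log\log n)^{1/4}$\\
Theorem~\ref{thm:const} & $\{-1,0,1\}$ & 2 & $\ge n^{1+2^{-O(\alpha)}}$ & any constant $\alpha$\\
\hline
Appendix~\ref{app} & polynomial & 2 & $\tilde O(n)$ & $O(\log^2 n)$\\
Appendix~\ref{app} & polynomial, planar $G^+$ & 2 & $\tilde O(n)$ & $O(\log n)$\\
\hline
\end{tabular}
\end{table}

\paragraph{Polylogarithmic Factors.}
There is a constant $c>0$ such that, for $1\le\alpha\le c(\log n/\log\log n)^{1/4}$, a two-pass $\alpha$-approximation needs $n^{1+c/(\alpha^3\log\log n)}$ bits (Theorem~\ref{thm:main}). This exceeds $n\polylog n$ throughout the range. So if a second pass is used in place of storing $E^-$, the logarithmic factor of \cite{ACGMW} can be improved at most polynomially. The hard instances have $G^+$ of treewidth two, hence planar, so offline they admit a constant factor in polynomial time.

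\paragraph{Constant Factors.}
For constant $\alpha$ the bound above is only $n^{1+o(1)}$. With a non-planar $G^+$ we raise it to $n^{1+2^{-O(\alpha)}}$ (Theorem~\ref{thm:const}). Every constant factor in two passes therefore costs polynomially more than linear space.

\paragraph{Limitations.}
Our lower bounds do not cover three passes, or algorithms that only estimate the optimum value. We do not determine the exponent of $\log n$ in the best two-pass factor. For planar $G^+$ it lies between $1/4$ and $1$.

\subsection{Techniques and Roadmap}

Consider a positive path with $2^k$ edges, and negative edges between the ends of nested intervals, each a random half of the one before. One cut edge separates all of them, but an online algorithm must commit early and pays $\Omega(k)$. A streaming algorithm simply stores the intervals. To force it to commit, we replace the path by a recursive diamond graph, in which each interval consists of many parallel branches.

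In each of $k$ stages, a two-coloring chosen from $T$ possibilities decides in which half of each branch the optimal cut lies. Before the choice is revealed, the stream presents sparse random subsets of $T$ matchings as negative edges. The chosen coloring joins all pairs of one \emph{special} matching. It separates the other matchings, apart from pairs that touch a $1/k$ fraction of the branches, called the \emph{buffer}. The optimum pays once for the cut, and a $1/k$ share of that amount per stage for the buffer and the special edges. The algorithm cannot remember which special pairs are edges, so it must separate many of them. That costs a constant share of the cut in every stage.

The buffer is suggested by a contrast in \cite{ACGMW}: the cost of a two-cluster partition can be sketched in $\tilde O(n)$ space, while three clusters require $\Omega(n^2)$. The buffer supplies extra clusters in every stage, at a price that can be paid $k$ times.

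Several ingredients are borrowed. Lemma~\ref{lem:buffer} is a torus version of the Ruzsa--Szemer\'edi construction of Fischer et al.\ \cite{FLNRRS} and Goel, Kapralov and Khanna \cite{GKK}, which already uses nearly orthogonal vectors and thin buffer strips. Kapralov \cite{Kap} used such graphs to turn online lower bounds for matching into streaming ones; see \cite{AJX} for the latest work in that line. Diamond graphs appear in the online Steiner tree bound of \cite{IW}, and online cut problems are studied in \cite{AAABN}. That a feasible output certifies absent edges is used for vertex cover in \cite{DK}. Hiding an instance from the first pass among edge-disjoint decoys follows \cite{AR,AKNS}. What is new is the pair of constructions in which the algorithm's losses add up over the stages while the optimum reuses one cut.

Section~\ref{sec:templates} gives these constructions, which we call templates. Section~\ref{sec:comm} proves a communication bound. Section~\ref{sec:lower} combines the two. Appendix~\ref{app} gives a routine two-pass algorithm for comparison.

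\section{Basic Templates}\label{sec:templates}

For $J\in[T]^k$ we write $J_{\le j}=(J_1,\dots,J_j)$ and $J_{<j}=(J_1,\dots,J_{j-1})$.

\begin{definition}
A \emph{template} consists of a simple graph $\Gamma$ on $n_0$ nodes and, for each $j\in[k]$ and each $(J_1,\dots,J_j)\in[T]^j$, an ordered list $P(J_1,\dots,J_j)$ of $m$ distinct node pairs. Lists whose indices differ only in the last entry have no pair in common. Given a \emph{history} $J\in[T]^k$, the pairs of $P(J_{\le j})$ are the \emph{special} pairs of stage $j$, and the pairs of $P(J_{<j},i)$ with $i\ne J_j$ are \emph{decoys}.

The template has parameters $\Delta,\lambda,u,D,\rho$, where $u\le m$ and $D$ are positive integers, if the following hold for every history.
\begin{itemize}
\item[(T1)] There are at most $\Delta$ edges of $\Gamma$ whose removal disconnects every decoy pair of every stage.
\item[(T2)] If a partition of the nodes joins fewer than $u$ special pairs in each of $k'$ stages, then it cuts at least $\lambda k'$ edges of $\Gamma$.
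\item[(T3)] A node occurs at most $D$ times in each list, and a node that occurs in some list has degree at most $\rho$ in $\Gamma$.
\end{itemize}
\end{definition}

The approximation factor that a template rules out will be proportional to $\lambda k/\Delta$. In both of our templates $\lambda/\Delta$ is an absolute constant.

\subsection{First Template: Diamond Graph}

We begin with the matchings used in a single stage.

\begin{lemma}\label{lem:buffer}
Let $0<\epsilon\le1/2$, let $d\ge2$ be an integer, and put $T=\lfloor e^{\epsilon^2d/4}\rfloor$ and $B=2(2d)^d$. On a set $X$ of size $B$ there are edge-disjoint perfect matchings $M_i$, colorings $\sigma_i:X\to\{0,1\}$, and sets $Z_i\subseteq X$ with $|Z_i|\le\epsilon B$, for $i\in[T]$, such that:
\begin{enumerate}
\item[(i)] every edge of $M_i$ is monochromatic under $\sigma_i$;
\item[(ii)] for $i'\neq i$, every edge of $M_{i'}$ that is monochromatic under $\sigma_i$ has an endpoint in $Z_i$.
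\end{enumerate}
\end{lemma}

\begin{proof}
By Hoeffding's inequality, the inner product of two random vectors in $\{-1,1\}^d$ exceeds $\epsilon d$ in absolute value with probability at most $2e^{-\epsilon^2d/2}$. A union bound gives $h_1,\dots,h_T\in\{-1,1\}^d$ with $|\langle h_i,h_{i'}\rangle|\le\epsilon d$ for all $i\ne i'$.

Let $\chi:\mathbb Z_{2d}\to\{0,1\}$ be $0$ on $\{0,\dots,d-1\}$ and $1$ elsewhere. Define
\[
X=\mathbb Z_{2d}^d\times\{0,1\},\qquad
M_i=\big\{\{(z,0),(z+h_i,1)\}:z\in\mathbb Z_{2d}^d\big\},\qquad
\sigma_i(z,b)=b\oplus\chi(\langle h_i,z\rangle).
\]
The $h_i$ are distinct modulo $2d$, so the matchings are edge-disjoint. The edge of $M_{i'}$ at $(z,0)$ is monochromatic under $\sigma_i$ exactly when
\[
\chi(\langle h_i,z\rangle)\ne\chi(\langle h_i,z\rangle+\langle h_i,h_{i'}\rangle).
\]
For $i'=i$ the shift is $d$, so this always holds, which proves (i).

For $i'\ne i$ the shift has absolute value at most $g=\lfloor\epsilon d\rfloor$. The condition then forces $\langle h_i,z\rangle$ into $\{-g,\dots,g-1\}\cup\{d-g,\dots,d+g-1\}$ modulo $2d$. Let $Z_i$ consist of the points $(z,0)$ with this property. The map $z\mapsto\langle h_i,z\rangle$ takes every residue equally often, so $|Z_i|\le\frac{4g}{2d}(2d)^d\le\epsilon B$.
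\end{proof}

\paragraph{The Graph.}
Fix $k\ge2$ and apply Lemma~\ref{lem:buffer} with $\epsilon=1/k$. A \emph{cell} of level $j\in\{0,\dots,k\}$ is a word $e\in(X\times\{0,1\})^j$. Each cell has an ordered pair of \emph{poles} $(p_0(e),p_1(e))$. The poles of the empty word are two new nodes. For each $j\in[k]$, each cell $e$ of level $j-1$, and each $x\in X$:
\begin{enumerate}
\item Create a \emph{midpoint} $[e,x]$, and connect it to $B^{k-j}$ new \emph{leaves} $[e,x,\ell]$, $\ell\in[B^{k-j}]$.
\item Give the cell $(e,x,0)$ the poles $(p_0(e),[e,x])$, and give $(e,x,1)$ the poles $([e,x],p_1(e))$.
\end{enumerate}
Finally, each cell of level $k$ becomes an edge between its poles. The resulting graph $\Gamma$ is a series-parallel graph with leaves attached, so it has treewidth two.

The edges \emph{under} a cell $e$ are the level-$k$ cells that have $e$ as a prefix. By downward induction on $j$, the edges under a cell of level $j$ contain $B^{k-j}$ edge-disjoint paths between its poles.

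\paragraph{The Lists.}
Given a history $J$, the empty word is \emph{active}. If $e$ is active of level $j-1$ and $x\in X$, then $(e,x,1-\sigma_{J_j}(x))$ is active and $(e,x,\sigma_{J_j}(x))$ is \emph{retired}. There are $B^{j-1}$ active cells of level $j-1$, and they depend only on $J_{<j}$. Set
\[
P(J_{<j},i)=\big\{\{[e,x,\ell],[e,y,\ell]\}\;:\;e\text{ active of level }j-1,\ \{x,y\}\in M_i,\ \ell\in[B^{k-j}]\big\},
\]
in any fixed order.

\begin{lemma}\label{lem:diamond}
For all integers $k,d\ge2$ this is a template with $T=\lfloor e^{d/(4k^2)}\rfloor$ and
\[
n_0\le2^{k+1}B^k,\qquad m=B^k/2,\qquad \Delta=2B^k,\qquad \lambda=u=B^k/4,\qquad D=\rho=1 .
\]
\end{lemma}

\begin{proof}
For each $j$ we create $2^{j-1}B^k$ leaves and at most as many midpoints, which gives the bound on $n_0$. Each list is a matching of $B^{j-1}\cdot(B/2)\cdot B^{k-j}$ pairs of leaves. This gives $m$ and (T3). The lists $P(J_{<j},i)$ for different $i$ are disjoint because the $M_i$ are.

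For (T1), color the poles of the empty word $0$ and $1$. If $e$ is active of level $j-1$, give $[e,x]$ the color $\sigma_{J_j}(x)$. By induction, the poles of an active cell have colors $(0,1)$, and the poles of a retired cell have equal colors. Give that common color to the midpoints of a retired cell and of all its descendants, and give each leaf the color of its neighbor. The bichromatic edges are then exactly the $B^k$ active cells of level $k$.

Remove these edges. For each $j$, each active $e$ of level $j-1$, and each $x\in Z_{J_j}$, also remove the leaf edges at $[e,x]$. These number at most $\epsilon B^k=B^k/k$ per stage, so at most $2B^k$ edges are removed in all. By Lemma~\ref{lem:buffer}(ii), each decoy pair either has two different colors or contains a leaf that is now isolated.

For (T2), take a special pair $\{[e,x,\ell],[e,y,\ell]\}$ of stage $j$. By Lemma~\ref{lem:buffer}(i), $\sigma_{J_j}(x)$ and $\sigma_{J_j}(y)$ have a common value $b$. The retired cells $(e,x,b)$ and $(e,y,b)$ share the pole $p_b(e)$. Connect the pair using its two leaf edges and the $\ell$th path under each of these two cells.

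All proper prefixes of a retired cell are active, so distinct retired cells have disjoint sets of edges under them. Moreover, each $x$ lies in only one edge of $M_{J_j}$. Hence the paths of all $km$ special pairs are edge-disjoint, and a partition cuts at least as many edges as it separates special pairs. A stage with fewer than $u=m/2$ joined special pairs has more than $m/2=\lambda$ separated ones.
\end{proof}

\subsection{Second Template: Hypercube}

In the first template $T=n_0^{o(1)}$, even for fixed $k$. The second makes $T$ polynomial in $n_0$ for fixed $k$. We use two classical facts about a set $Q\subseteq\{0,1\}^f$.
\begin{itemize}
\item At least $|Q|\log(2^f/|Q|)$ edges of the cube leave $Q$, if $Q$ is nonempty \cite{Harper}.
\item If $Q$ has Hamming diameter at most $2t$ for an integer $t<f/2$, then $|Q|\le\sum_{i\le t}\binom fi$ \cite{Kleitman}.
\end{itemize}

Let $\kappa=10^{-5}$ and $f\ge10^5$. Call $\beta\in\{0,1\}^f$ \emph{long} if it has at most $f/100$ zeros, and let $D$ be the number of long vectors. The entropy bound on binomial sums gives $D\le2^{0.081f}$. If no two elements of $Q$ differ by a long vector, then the second fact with $t=\lceil0.495f\rceil\le0.496f$ and Hoeffding's inequality give
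\begin{equation}\label{eq:kleitman}
|Q|\le2^fe^{-2(0.004)^2f}\le2^{(1-2\kappa)f}.
\end{equation}

Greedily choose $T\ge2^f/D$ words $c^1,\dots,c^T\in\{0,1\}^f$ at pairwise distance greater than $f/100$. Then
\begin{equation}\label{eq:code}
\text{for $i\ne i'$ and long $\beta$, some $g\in[f]$ has $\beta_g=1$ and $c^i_g\ne c^{i'}_g$.}
\end{equation}

\paragraph{The Graph and the Lists.}
Let $\Gamma$ be the hypercube whose $R=f2^k$ directions are indexed by $[f]\times\{0,1\}^k$. For $g\in[f]$ let
\[
S_g(J_{\le j})=\big\{(g,w):\ w\text{ begins with }c^{J_1}_g,\dots,c^{J_{j-1}}_g,\,1-c^{J_j}_g\big\}.
\]
Let $y_\beta\in\{0,1\}^R$ be the indicator vector of $\bigcup_{g:\beta_g=1}S_g(J_{\le j})$. The list $P(J_{\le j})$ consists of all pairs $\{x,x\oplus y_\beta\}$ with $x\in\{0,1\}^R$ and $\beta$ long.

\begin{lemma}\label{lem:cube}
For all integers $k\ge1$ and $f\ge10^5$ this is a template, with $T$ and $D$ as above and
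\[
n_0=2^R,\quad m=D2^{R-1},\quad \Delta=f2^{R-1},\quad \lambda=\kappa f2^{R-2},\quad u=2^{R-3},\quad \rho=R .
\]
\end{lemma}

\begin{proof}
The value of $m$ and (T3) are immediate. Let $i\neq i'$. By \eqref{eq:code}, the nodes of a pair in $P(J_{<j},i)$ differ in all directions of some $S_g(J_{<j},i)$ with $c^i_g\ne c^{i'}_g$. No pair of $P(J_{<j},i')$ differs in those directions, so the two lists are disjoint.

For (T1), remove all edges in the $f$ directions $(g,c^{J_1}_g\cdots c^{J_k}_g)$, $g\in[f]$. Take a decoy in $P(J_{<j},i)$, and choose $g$ as above with $i'=J_j$. Then $1-c^i_g=c^{J_j}_g$, so $S_g(J_{<j},i)$ contains a removed direction and the decoy is disconnected.

For (T2), fix $J$ and a partition. The sets $S_g(J_{\le j})$, over all $g$ and $j$, are nonempty and pairwise disjoint. So it suffices to fix $j$, assume that $K<\lambda$ edges are cut in the directions $\bigcup_gS_g$, where $S_g=S_g(J_{\le j})$, and find $u$ joined special pairs of stage $j$.

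Each coset of the subspace $\{y_\beta:\beta\in\{0,1\}^f\}$ is a copy of $\{0,1\}^f$. Its edges are the pairs $\{x,x\oplus\mathbf 1_{S_g}\}$, which we call \emph{links}. For each $x$ and $g$, walk from $x$ to $x\oplus\mathbf 1_{S_g}$ by flipping the directions of $S_g$ in a fixed order. Each link gives two such paths, and each edge in these directions lies on exactly two. Hence at most $K$ links are separated.

A \emph{piece} is a nonempty intersection of a cluster with a coset. It is \emph{large} if it has at least $2^{(1-\kappa)f}$ nodes. At least $\kappa f|Q|$ links leave a piece $Q$ that is not large. Such pieces therefore contain at most $2K/(\kappa f)<2^{R-1}$ nodes in total.

In a large piece $Q$, consider the nodes that form no special pair with another node of $Q$. No two of them differ by a long vector in the coordinates of the coset. By \eqref{eq:kleitman} there are at most $2^{-\kappa f}|Q|\le|Q|/2$ of them. So at least $2^{R-2}$ nodes belong to a joined special pair, and there are at least $2^{R-3}$ such pairs.
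\end{proof}

\section{Certifying Absent Edges in Small Space}\label{sec:comm}

An algorithm that joins a special pair is predicting that the pair is not a negative edge. This section shows that short messages do not allow many such predictions. Throughout, $r,T\ge2$ and $u\le m$ are positive integers and $q\in(0,1]$. Each message has $s$ bits, and we assume
\begin{equation}\label{eq:assume}
qu\ge64\ln(2T)\qquad\text{and}\qquad s\le quTr/2048 .
\end{equation}

\subsection{Warmup: One Message}

In the \emph{basic game}, Alice has strings $Y_{b,i}\in\{0,1\}^m$ for $b\in[r]$ and $i\in[T]$. Each bit is $1$ independently with probability $q$. Bob has an independent uniform vector $L\in[T]^r$. Alice sends one message, and Bob outputs sets $U_1,\dots,U_r\subseteq[m]$, each of size $u$. Coordinate $b$ is \emph{good} if $Y_{b,L_b}$ has fewer than $qu/2$ ones in $U_b$. The players win if at least $3r/4$ coordinates are good.

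The next lemma is a direct product bound of the kind known for random access codes \cite{BRW}. The proof runs Bob on many inputs with one message, a device familiar from time--space tradeoffs \cite{CGLQ}.

\begin{lemma}\label{lem:one}
Under \eqref{eq:assume}, every randomized protocol wins the basic game with probability at most $2^{1-r}$.
\end{lemma}

\begin{proof}
By averaging we may assume the protocol is deterministic. Call $Y$ \emph{rich} if the players win for more than a $2^{-r}$ fraction of the vectors $L$. It suffices to show that $Y$ is rich with probability at most $2^{-r}$.

Let $t=\lceil T/16\rceil$. For a sequence $L^1,\dots,L^t\in[T]^r$, call $(\tau,b)$ \emph{fresh} if $L^\tau_b\notin\{L^1_b,\dots,L^{\tau-1}_b\}$. Given the earlier vectors, a uniform $L^\tau$ has at least $r/2$ coordinates that are not fresh with probability at most $2^r16^{-r/2}=2^{-r}$. So for rich $Y$ we can choose $t$ winning vectors in turn, each with more than $r/2$ fresh coordinates. At least $tr/4$ pairs $(\tau,b)$ are then both fresh and good.

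Now fix any message and any sequence $L^1,\dots,L^t$. These determine Bob's outputs on each $L^\tau$. Draw $Y$ from its unconditioned distribution. Distinct fresh pairs refer to distinct strings of $Y$, so they are good independently. By the Chernoff bound, each is good with probability at most $e^{-qu/8}$. Thus at least $tr/4$ fresh pairs are good with probability at most $2^{tr}e^{-qutr/32}$.

A union bound over messages and sequences gives
\[
\Pr[Y\text{ is rich}]\le2^s(2T)^{tr}e^{-qutr/32}\le2^se^{-qutr/64}\le e^{-qutr/128}\le2^{-r}.
\]
The last three steps use $\ln(2T)\le qu/64$, then $s\le qutr/128$, then $qu\ge128\ln2$.
\end{proof}

\subsection{Three Messages and a Hidden Instance}

In the \emph{hidden game}, the players hold $r$ independent instances $(Y^a,L^a)$, $a\in[r]$, of the basic game. Alice sends a message $\Pi_1$ and Bob replies with $\Pi_2$. Then an independent uniform index $A\in[r]$ is announced to both. Alice sends one more message, and Bob answers for instance $A$.

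\begin{lemma}\label{lem:three}
Under \eqref{eq:assume}, every deterministic protocol wins the hidden game with probability at most $uT/(2r)$.
\end{lemma}

\begin{proof}
Let $\mu$ be the input distribution of the basic game. For a value $z=(a,\pi_1,\pi_2)$ of $(A,\Pi_1,\Pi_2)$, let $\nu_z$ be the conditional distribution of $(Y^a,L^a)$, and let $p_z$ be the conditional winning probability. The instances are independent, and $A$ is independent of the inputs and of $\Pi_1,\Pi_2$. Therefore
\[
\mathbb E_z\,\KL(\nu_z\|\mu)=\frac1r\sum_aI(Y^a,L^a\,;\,\Pi_1,\Pi_2)\le\frac{2s}r .
\]

The inputs that produce $(\pi_1,\pi_2)$ form a rectangle, so Alice's and Bob's inputs remain independent given $z$. This yields a private-coin protocol for the basic game. Alice treats her input as $Y^a$ and samples her other inputs conditionally on it and on $z$. Bob does the same with $L^a$. They then run the last round. A player whose input has conditional probability zero acts arbitrarily.

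This protocol wins with probability $p_z$ under $\nu_z$. By Lemma~\ref{lem:one}, it wins with probability at most $2^{1-r}$ under $\mu$. Apply the data processing inequality to the indicator of winning. Since binary entropy is at most $1$, we get $\KL(\nu_z\|\mu)\ge p_z(r-1)-1$. Hence
\[
\mathbb E_z\,p_z\le\frac{2s/r+1}{r-1}\le\frac{uT/1024+1}{r/2}\le\frac{uT}{2r},
\]
where the last step uses $uT\ge8$, which follows from \eqref{eq:assume}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{From Templates to Streams}

In this subsection we prove the following reduction.

\begin{theorem}\label{thm:reduction}
Take a template with $T\ge2$, and let $q\in(0,1]$ satisfy $\rho kmq\le\Delta$ and $qu\ge64\ln(2T)$. Put
\[
W=\lceil2\lambda/(qu)\rceil,\qquad N=n_0(1+kDW).
\]
If $n\ge2N\max\{N,kuT\}$ and $\alpha\le\lambda k/(44\Delta)$, then a two-pass $\alpha$-approximation for \mindis\ on $n$ nodes needs at least
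\[
n\cdot\frac{quT}{4096\,N}
\]
bits. This holds for weights in $\{-1,0,1\}$, even if $G^+$ consists of isolated nodes and disjoint copies of $\Gamma$ with pendant nodes attached.
\end{theorem}

By Bertrand's postulate there is a prime $r$ with $n/(2N)<r\le n/N$. In particular $r\ge\max\{N,kuT\}$. We build a random input in three steps.

\paragraph{Bundles.}
Form $\hat\Gamma$ by attaching to each node $v$ of $\Gamma$ the pendant nodes $(v,j,p,w)$, for $j\in[k]$, $p\in[D]$ and $w\in[W]$. This graph has $N$ nodes. Within each list, number the occurrences of each node by distinct elements of $[D]$.

Suppose $\{v,v'\}$ occurs in a list of stage $j$ with occurrence numbers $p$ and $p'$. Its \emph{bundle} is the set of $W$ pairs $\{(v,j,p,w),(v',j,p',w)\}$, $w\in[W]$. A bundle imitates a negative edge of weight $W$. Each of its pairs determines $j$ and $\{v,v'\}$. So for a fixed history, the bundles of all special and decoy pairs are disjoint.

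\paragraph{Records.}
A \emph{record} consists of a uniform history $J$ and independent strings $Y_{j,i}\in\{0,1\}^m$, for $j\in[k]$ and $i\in[T]$. Each bit is $1$ independently with probability $q$. The $\ell$th pair of $P(J_{<j},i)$ is \emph{present} if the $\ell$th bit of $Y_{j,i}$ is $1$. The negative edges of stage $j$ are the bundles of the present pairs in these $T$ lists. They depend only on $J_{<j}$ and $Y_j=(Y_{j,i})_{i\in[T]}$.

\paragraph{The Stream.}
Identify the nodes of $\hat\Gamma$ with distinct elements of $\mathbb Z_r$. The node set of $G$ is $V(\hat\Gamma)\times\mathbb Z_r$, padded with isolated nodes to size $n$. For $a,b\in\mathbb Z_r$, \emph{line} $(a,b)$ is the image of the map $v\mapsto(v,av+b)$. Two distinct lines share at most one node, and lines with the same slope $a$ are disjoint.

Draw an independent record for each of the $r^2$ lines, and place its negative edges on that line. Draw an independent uniform slope $A$, and place a copy of $\hat\Gamma$ as positive edges on each line $(A,b)$. The graph is simple, because different lines share no pair, and within a line only negative edges connect two pendant nodes.

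The stream lists the stage-$1$ negative edges of all lines, then those of stage $2$, and so on. It ends with the positive edges. Each of these $k+1$ blocks is in lexicographic order.

\begin{lemma}\label{lem:opt}
With probability at least $9/10$, there are at most $11r\Delta$ positive edges whose removal from $G^+$ disconnects the endpoints of every negative edge. In that case $\mindis(G)\le11r\Delta$.
\end{lemma}

\begin{proof}
A negative edge on a line of slope $a\ne A$ has its endpoints in different copies of $\hat\Gamma$. In each copy, remove the edges given by (T1). For each present special pair of that copy, also remove the at most $\rho$ edges of $\Gamma$ at one of its nodes. Every present pair is now disconnected, and so is every pair in its bundle.

The first step removes at most $r\Delta$ edges. The second removes at most $r\rho kmq\le r\Delta$ in expectation, so Markov's inequality gives the bound. For the last claim, take the remaining components as clusters.
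\end{proof}

Given a partition $\C$, say that stage $j$ is \emph{certified} on line $(A,b)$ if $\C$ joins at least $u$ of that stage's special pairs on the line, and fewer than $qu/2$ of the first $u$ joined pairs are present.

\begin{lemma}\label{lem:cost}
If $\dis(G,\C)\le\lambda kr/4$, then some stage is certified on at least $3r/4$ of the lines of slope $A$.
\end{lemma}

\begin{proof}
We charge $\lambda$ distinct disagreements to each uncertified combination of a stage and a line. For the stages in which fewer than $u$ special pairs are joined, (T2) supplies them among the edges of that line's copy of $\Gamma$.

Any other uncertified stage $j$ has at least $qu/2$ special pairs $\{v,v'\}$ that are both joined and present. Each gives $W$ paths
\[
v,\quad(v,j,p,w),\quad(v',j,p',w),\quad v'
\]
with signs $+,-,+$. Since $v$ and $v'$ are joined, each path contains a disagreement. Different paths use different pendant nodes, and none uses an edge of $\Gamma$. This gives $Wqu/2\ge\lambda$ further disagreements.

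Hence at most $kr/4$ combinations are uncertified, and some stage accounts for at most $r/4$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Suppose an $\alpha$-approximation uses $s\le quTr/2048$ bits, so that \eqref{eq:assume} holds. By Lemma~\ref{lem:opt}, its output costs at most $11\alpha r\Delta\le\lambda kr/4$ with probability at least $2/3-1/10>1/2$. Fix its random string so that this probability remains above $1/2$. Let $\mathcal E_j$ be the event that its output certifies stage $j$ on at least $3r/4$ lines of slope $A$. By Lemma~\ref{lem:cost}, $\sum_j\Pr[\mathcal E_j]>1/2$.

Fix $j$. In every record, condition on $J_{j'}$ and $Y_{j'}$ for all $j'\ne j$. The remaining randomness is an input to the hidden game: $Y^a_{b,i}$ is the string $Y_{j,i}$ of line $(a,b)$, and $L^a_b$ is the index $J_j$ of that line. Alice can generate the blocks of stages $1,\dots,j$. Bob can generate the blocks of stages $j+1,\dots,k$. Both can generate the positive edges once $A$ is announced. They simulate the algorithm as follows.
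\begin{enumerate}
\item Alice runs the first pass through stage $j$ and sends the memory state.
\item Bob continues through stage $k$ and sends the state back. Then $A$ is announced.
\item Alice feeds in the positive edges, runs the second pass through stage $j$, and sends the state.
\item Bob completes the second pass and obtains $\C$.
\end{enumerate}

Bob knows all the histories, and hence the special lists. He lets $U_b$ be the positions of the first $u$ joined special pairs of stage $j$ on line $(A,b)$. If there are fewer than $u$, he chooses $U_b$ arbitrarily. The players win whenever $\mathcal E_j$ occurs.

By Lemma~\ref{lem:three}, averaged over the conditioning, $\Pr[\mathcal E_j]\le uT/(2r)\le1/(2k)$. Summing over $j$ gives a contradiction. Therefore $s>quTr/2048\ge quTn/(4096N)$.
\end{proof}

\subsection{\mindis\ with Planar Positive Edges}

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for all sufficiently large $n$ and all $1\le\alpha\le c(\log n/\log\log n)^{1/4}$, a two-pass $\alpha$-approximation for \mindis\ requires
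\[
n^{1+c/(\alpha^3\log\log n)}
\]
bits. This holds even if the weights are in $\{-1,0,1\}$ and $G^+$ has treewidth two. In particular, a two-pass semi-streaming algorithm that outputs a clustering has approximation factor $\Omega((\log n/\log\log n)^{1/4})$.
\end{theorem}

\begin{proof}
Write $\Lambda=\log n/\log\log n$. Use the template of Lemma~\ref{lem:diamond} with
\[
k=\lceil352\alpha\rceil,\qquad d=\lfloor\Lambda/(8k)\rfloor,\qquad q=1/k .
\]
Then $\lambda k/(44\Delta)=k/352\ge\alpha$. Since $k^4\le(353c)^4\Lambda$, for small enough $c$ we have $d\ge\Lambda/(16k)\ge2$ and
\[
\ln T\ge\frac d{4k^2}-1\ge\frac\Lambda{128k^3}\ge10k .
\]

We check the other hypotheses of Theorem~\ref{thm:reduction}. First, $\rho kmq=m\le\Delta$. Second, $B\ge4d$ gives $qu=B^k/(4k)\ge128d\ge64\ln(2T)$. Third, $W=2k$, so $N\le6k^22^kB^k$. Because $2d\le\log n$, we have $B^k\le2^kn^{1/8}$. Both $2^k$ and $T$ are $n^{o(1)}$, so $N$ and $kuT$ are at most $n^{1/8+o(1)}$, and $n$ is large enough.

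The space is therefore at least
\[
n\cdot\frac{T}{2^{17}k^32^k}\ \ge\ n\sqrt T\ \ge\ n\,e^{\Lambda/(256k^3)}\ \ge\ n^{1+1/(256k^3\log\log n)},
\]
where the first step uses $\sqrt T\ge e^{5k}$. As $k\le353\alpha$, this is the claimed bound for small $c$. Pendant nodes and disjoint unions preserve treewidth two. Finally, at $\alpha=c\Lambda^{1/4}$ the bound is $n\cdot2^{\Omega(\Lambda^{1/4})}$, which exceeds $n\polylog n$.
\end{proof}

\subsection{\mindis\ with a Constant Factor}

\begin{theorem}\label{thm:const}
There is a constant $C$ such that, for every fixed $\alpha\ge1$ and all sufficiently large $n$, a two-pass $\alpha$-approximation for \mindis\ with weights in $\{-1,0,1\}$ requires $n^{1+2^{-C\alpha}}$ bits.
\end{theorem}

\begin{proof}
Use the template of Lemma~\ref{lem:cube} with
\[
k=\lceil88\alpha/\kappa\rceil,\qquad f=\lfloor2^{-k}(\log n)/8\rfloor,\qquad q=1/(k2^kD).
\]
Then $\lambda k/(44\Delta)=\kappa k/88\ge\alpha$ and $\rho kmq=\Delta$. Also $W=\lceil4\kappa kRD\rceil\le kRD$, so $N\le2k^2RD^22^R$.

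Here $k$ is fixed, $2^R\le n^{1/8}$, $f\le R/2$, $T\le2^f$ and $D\le2^{0.081f}$. For large $n$ it follows that $qu\ge2^{R/2}\ge64\ln(2T)$, and that $N$ and $kuT$ are at most $n^{1/4}$. Theorem~\ref{thm:reduction} and $T\ge2^f/D$ give a space bound of
\[
n\cdot\frac{2^f}{2^{16}k^32^kRD^4}\ \ge\ n\cdot2^{f/2}\ \ge\ n^{1+2^{-k}/20}
\]
for large $n$. Since $k=O(\alpha)$, the theorem follows.
\end{proof}

\paragraph{Application to Multicut.}
The multicut algorithm of \cite[Section 3.3]{ACGMW} stores all terminal pairs. Theorems~\ref{thm:main} and~\ref{thm:const} also hold for outputting an approximately minimum multicut of an unweighted graph, when the edges and the terminal pairs both arrive in the stream. To see this, take $G^+$ as the graph and $E^-$ as the terminal pairs. Lemma~\ref{lem:opt} bounds the minimum multicut. In the simulation Bob knows $G^+$, so he can turn any multicut into the partition into remaining components. Its cost is at most the size of the multicut, and the rest of the proof is unchanged.

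\appendix
\section{A Two-Pass Upper Bound}\label{app}

We claim no novelty for the following bound. It runs an online fractional cut algorithm in the style of \cite{AAABN} on the sparsified LP of \cite{ACGMW}. We include it to show that Theorem~\ref{thm:main} cannot be extended beyond polylogarithmic factors.

\begin{proposition}
For polynomially bounded integer weights, there is a polynomial-time $O(\log^2n)$-approximation for \mindis\ that makes two passes over an insertion-only stream and uses $\tilde O(n)$ space. If $G^+$ is planar, the factor is $O(\log n)$.
\end{proposition}

\begin{proof}
In the first pass, compute a graph $H$ with $\tilde O(n)$ edges that, with high probability, preserves all cuts of $G^+$ within a constant factor \cite{AGM}. In the planar case, store $H=G^+$. Round the weights of $H$ up to multiples of $n^{-2}$. This changes cuts by at most a constant factor, because nonzero cuts of $G^+$ have weight at least $1$. The positive cost of a partition is half the sum of the cuts of its clusters, so we may replace $G^+$ by $H$. After scaling by $n^2$, every edge $e\in H\cup E^-$ has a positive integer absolute weight $c_e$. Let $\mathrm{OPT}$ be the optimum of this instance.

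Give each edge a load $\ell_e$, initially $0$, and the length $x_e=(2^{\lfloor\ell_e/c_e\rfloor}-1)/n$. When a negative edge $e$ arrives in the second pass, repeat the following step as long as possible: find a simple cycle of length less than $1$ that consists of $e$ and a path in $H$, and add $1$ to the load of each of its edges. Then discard $e$. Only $H$ and its loads are stored. Let $F$ be the total number of steps.

An edge receives load only while its length is below $1$, so $\ell_e\le(1+\log n)c_e$ throughout. Every partition disagrees with some edge of each cycle used. Hence $F\le(1+\log n)\mathrm{OPT}$, which also bounds the running time by a polynomial. The final value of $c_ex_e$ is at most the sum of $x_e+1/n$ over the steps that used $e$, where $x_e$ is measured just before the step. Each cycle has length below $1$ and at most $n$ edges, so $\sum_ec_ex_e\le2F$.

Region growing \cite{GVY96} partitions $H$ into clusters of $x$-diameter at most $2/3$, cutting weight $O(\log n)\sum_{e\in H}c_ex_e$. For planar $H$, the decomposition of \cite{KPR} does so with $O(1)$ in place of $O(\log n)$. Lengths never decrease, so a negative edge inside a cluster had $x_e\ge1/3$ when it was discarded. Such edges weigh at most $3\sum_{e\in E^-}c_ex_e$ in total. Adding the two costs proves both bounds.
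\end{proof}

\end{document}
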